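# A sharp stability threshold for changing the metric in proximal stochastic recursive gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable metric stochastic recursive gradient methods choose a new stepsize matrix in each outer loop. We ask whether this matrix may be changed freely when every individual choice is safe. Let $\eta$ and $\ell$ be its extreme eigenvalues, $L$ the smoothness constant and $b$ the mini-batch size, and let the inner loops be long. For strongly convex problems the answer is yes. Under the quadratic growth condition it is no. As $L\eta\to0$, the method converges linearly on every such problem if $L\eta^2/(b\ell)$ stays below a constant less than $8$. At every value above $8$, the expected optimality gap can grow exponentially, however small the stepsizes and however long the inner loops. We also give a restriction on consecutive metrics that ensures convergence for convex problems and every loop length. The analysis covers nonsmooth regularizers, and improves the known complexity of proximal SARAH from $O(n+\sqrt n\,\kappa)$ to $O(n+\kappa)$ component gradients per digit.

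## I. Introduction

This paper concerns the composite finite-sum problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$
where the $f_i$ are smooth and convex, and $R$ is convex with an inexpensive proximal operator. Examples include Lasso, regularized logistic regression and convex feasibility problems. Let $\mathcal W_*$ be the solution set and $P_*$ the optimal value. Many instances are not strongly convex but satisfy the quadratic growth condition (QGC)
$$P(w)-P_*\ge\frac\nu2\operatorname{dist}^2(w,\mathcal W_*)\quad\text{for all }w.\tag{2}$$
For the standard non-accelerated methods, QGC can replace strong convexity in proofs of linear convergence [2], [3].

Two widely used variance reduced methods are Prox-SVRG [4] and the recursive gradient method SARAH [5]. Let $\kappa$ denote the condition number. Prox-SVRG needs $O(n+\kappa)$ component gradients per digit of accuracy, and Gong and Ye [6] extended its analysis to QGC. SARAH is harder to analyze because its estimator is biased. For its proximal version, the best bound we know of is $O(n+\sqrt n\,\kappa)$ per digit; see Driggs et al. [7] and Zhang and Xiao [8]. For $R=0$ and a scalar stepsize, Condat and Richtárik [9] obtained $O(n+\kappa)$ for the loopless variant with convex components under the Polyak-Łojasiewicz inequality.

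The stepsize can also be a matrix. Sadiev et al. [10] let it change in every iteration, using stepsizes of order $1/(L\sqrt m)$ for loops of mean length $m$. Building on the diagonal Barzilai-Borwein (BB) stepsize of Park et al. [11], Yu, Liu, Dai and Sun [1] proposed VM-mSRGBB, which changes the matrix only between outer loops. Their Theorems 3 and 4 assert the same linear rate under strong convexity and under QGC, with stepsizes of order $1/L$. The arguments use only eigenvalue bounds on each matrix.

This suggests a question: *may a recursive gradient method switch freely among metrics that are each safe?* For Prox-SVRG it may. Each outer loop contracts the expected optimality gap [4], [6], and the gap does not depend on the metric. The argument for this contraction in [1] omits the error that the recursive estimator accumulates (see Section III-A), so it does not answer the question.

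In this paper we show that the answer separates strong convexity from QGC. Let $\eta_k$ and $\ell_k$ be the largest and smallest eigenvalues of the $k$-th matrix.

- Under strong convexity, switching is harmless (Theorem 1). The same holds under QGC if the solution is unique or the components are analytic.
- Under QGC alone, stability is governed by $\gamma_k=L\eta_k^2/(b\ell_k)$. With small steps and long loops, one loop multiplies the mean squared residual by at most about $\gamma_k/8$ (Theorem 2).
- The constant $8$ is exact. Above it, a periodic sequence of diagonal matrices can cause exponential divergence in expectation (Theorem 3).
- The restriction $36L\eta_k^2\le b\ell_{k-1}$ ensures convergence for convex problems and every loop length (Theorem 4). This gives a guarantee for VM-mSRGBB with its own BB rule.

Section II describes the method and Section III analyzes it. Section IV constructs the divergent example, and Section V concludes.

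## II. The variable metric recursive gradient method

For a symmetric positive definite matrix $A$, put $\|z\|_A^2=z^TAz$ and $\operatorname{prox}_R^A(w)=\arg\min_z\{R(z)+\frac12\|z-w\|_A^2\}$. Unmarked norms and distances are Euclidean. Algorithm 1 is the method of [1] with the choice of metric left open.

**Algorithm 1.** *Input:* a point $\tilde w^0$, integers $m,b\ge1$, and positive probabilities $q_1,\dots,q_n$. For $k=0,1,\dots$:

1. Choose a symmetric matrix $U_k\succ0$ as any function of the past.
2. Set $w_1=\tilde w^k$ and $v_1=\nabla F(w_1)$. Draw $t_k$ uniformly from $\{1,\dots,m\}$.
3. For $t=1,\dots,t_k$, draw a multiset $I_t$ of $b$ independent indices with law $(q_i)$, and set
$$w_{t+1}=\operatorname{prox}_R^{U_k^{-1}}(w_t-U_kv_t),\qquad v_{t+1}=v_t+\frac1b\sum_{i\in I_t}\frac{\nabla f_i(w_{t+1})-\nabla f_i(w_t)}{nq_i}.$$
4. Set $\tilde w^{k+1}=w_{t_k+1}$.

VM-mSRGBB fits a diagonal $U_k$ to the pair $s=\tilde w^k-\tilde w^{k-1}$, $y=\nabla F(\tilde w^k)-\nabla F(\tilde w^{k-1})$, and clips its diagonal entries to the interval
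$$\Big[\frac1m\frac{s^Ty}{\|y\|^2},\ \frac2m\frac{\|s\|}{\|y\|}\Big].\tag{3}$$
If $s=0$, we keep the previous matrix.

Since $t_k$ is independent of the mini-batches, we may regard the inner sequence as defined for all $t$. Within one loop we condition on the past, drop the index $k$, and write
$$s_t=w_{t+1}-w_t,\quad g_t=-U^{-1}s_t,\quad y_t=\nabla F(w_{t+1})-\nabla F(w_t),\quad e_t=v_t-\nabla F(w_t).$$
Let $\mathcal F_t=\sigma(I_1,\dots,I_{t-1})$. Then $v_t$ and $w_{t+1}$ are $\mathcal F_t$-measurable, and the error $e_t$ is a martingale with $e_1=0$. We write $\mathbb E_k$ for expectation given the history before loop $k$.

## III. Convergence analysis

The following assumptions hold throughout.

**Assumption 1.** $R$ is proper, lower semicontinuous and convex. The sets $\mathcal W_*$ and $\partial P(\tilde w^0)$ are nonempty.

**Assumption 2.** Each $f_i$ is convex and $L_i$-smooth on $\mathbb R^d$.

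Put $L=\max_iL_i/(nq_i)$, so that $F$ is $L$-smooth. Define
$$\chi_k=\frac{\eta_k}{\ell_k},\qquad \theta_k=\frac{L\eta_k}{b(2-L\eta_k)},\qquad \gamma_k=\frac{L\eta_k\chi_k}b.$$
We measure progress by the residual $r(w)=\operatorname{dist}(0,\partial P(w))$, and write $r_k=r(\tilde w^k)$. Convexity gives $P(w)-P_*\le r(w)\operatorname{dist}(w,\mathcal W_*)$. Hence QGC implies
$$P(w)-P_*\le 2r(w)^2/\nu.\tag{4}$$

The next lemma collects the basic estimates. Part (i) is a pathwise form of [1, Theorem 1]. Part (ii) extends the telescoping variance bound of [5] to scaled proximal steps.

**Lemma 1.** Suppose that $L\eta\le1$. Then, for all $t\ge t'\ge1$:

(i) $\|g_{t+1}\|_U\le\|g_t\|_U\le\sqrt\eta\,r(w_1)$.

(ii) $\mathbb E[\|e_t-e_{t'}\|^2\mid\mathcal F_{t'}]\le\frac{L}{b(2-L\eta)}\|g_{t'}\|_U^2$. In particular, $\mathbb E\|e_t\|^2\le\theta\,r(w_1)^2$.

(iii) $\hat g_t:=g_t+y_t-e_t\in\partial P(w_{t+1})$, and $\|\hat g_t\|\le\|g_t\|_U/\sqrt\ell+\|e_t\|$.

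(iv) $P(w_{t+1})-P(w_t)\le-\frac12\|g_t\|_U^2-e_t^Ts_t\le-\frac14\|g_t\|_U^2+\eta\|e_t\|^2$.

*Proof.* See Appendix A. ∎

### A. Strongly convex functions

Apart from QGC, the only consequence of strong convexity that we need is
$$(\nabla f_i(w)-\nabla f_i(w'))^T(w_*-w_*')=0\quad\text{for all }i,\ w,w'\in\mathbb R^d,\ w_*,w_*'\in\mathcal W_*.\tag{5}$$
This is trivial when the solution is unique.

It also holds when the $f_i$ are real analytic, as for the square and logistic losses. Indeed, $P$ is constant on $[w_*,w_*']$, so each $f_i$ is affine on this segment and hence on the whole line through it. The gradient inequality at any $w$, applied along that line, forces $\nabla f_i(w)^T(w_*-w_*')$ to equal the slope of $f_i$ on the line.

**Theorem 1.** Suppose that (2) and (5) hold and $L\eta_k\le1$. Then
$$\mathbb E_k[r_{k+1}^2]\le\Big(\sqrt{\theta_k}+\sqrt{\frac5{m\nu\ell_k}}\Big)^2r_k^2.$$

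*Proof.* Let $\hat w$ be the projection of $w_{m+1}$ onto $\mathcal W_*$, and fix $w_*\in\mathcal W_*$. Using in turn the martingale property, $\mathbb Ee_m=0$ and (5), we get
$$\mathbb E\sum_{t=1}^me_t^Ts_t=\mathbb E\,e_m^T(w_{m+1}-w_1)=\mathbb E\,e_m^T(w_{m+1}-w_*)=\mathbb E\,e_m^T(w_{m+1}-\hat w).$$
By (2), $P(w_{m+1})-P_*+e_m^T(w_{m+1}-\hat w)\ge-\|e_m\|^2/(2\nu)$. Sum the first inequality of Lemma 1(iv), and use (4), Lemma 1(ii) and $\theta\le1$. This gives
$$\sum_{t=1}^m\mathbb E\|g_t\|_U^2\le2(P(w_1)-P_*)+\frac{\mathbb E\|e_m\|^2}\nu\le\frac{5r_k^2}\nu.$$
Since $t_k$ is uniform, Lemma 1(iii) and Minkowski's inequality finish the proof. ∎

Thus, if $L\eta_k\le1/2$ and $m\nu\ell_k\ge80$ for all $k$, the method converges linearly however the metrics are chosen.

The term $\theta_k$ cannot be removed. Take $d=b=1$, $R=0$, uniform sampling, $f_1=w^2/2$ and $f_2=\dots=f_n=0$. Then
$$\mathbb Ev_{t+1}^2=\Big(1-\frac{\eta(2-\eta)}n\Big)\mathbb Ev_t^2,\qquad \mathbb E(e_{t+1}-e_t)^2=\frac{\eta^2}n\Big(1-\frac1n\Big)\mathbb Ev_t^2.$$
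So $v_t\to0$ in mean square, while $\mathbb Ee_t^2\to(1-1/n)\theta v_1^2$. This error floor is known; see, e.g., [12]. It contradicts [1, Lemma 10], which bounds the error by the last step alone. It also rules out, for a fixed metric, the contraction factors of [1, Theorems 3 and 4], which vanish as $m\to\infty$.

### B. Non-strongly convex functions

Without (5), the error can point along the solution set. Its effect is then multiplied by the Kantorovich constant $(1+\chi)^2/(4\chi)$.

**Theorem 2.** Suppose that (2) holds and $L\eta_k<1$. Then $\mathbb E_k[r_{k+1}^2]\le\rho_kr_k^2$, where
$$\rho_k=\frac{(1+\chi_k)^2}{4\chi_k}\cdot\frac{\theta_k}{1-L\eta_k}+\frac4{m\nu\ell_k}\ \le\ \frac{\gamma_k+3L\eta_k}{8(1-L\eta_k)^2}+\frac4{m\nu\ell_k}.$$

*Proof.* By [13, Theorem 2.1.5],
$$F(w_t)\ge F(w_{t+1})-\nabla F(w_{t+1})^Ts_t+\frac{\|y_t\|^2}{2L}.$$
Add the subgradient inequality for $R$ at $w_{t+1}$, and substitute $-s_t=U(\hat g_t+e_t-y_t)$. With $a=2/(\eta+\ell)-L>0$, two applications of Young's inequality give
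$$\begin{aligned}P(w_t)-P(w_{t+1})&\ge(U\hat g_t)^T(\hat g_t+e_t-y_t)+\frac{\|y_t\|^2}{2L}\\&\ge\|\hat g_t\|_U^2-\frac{\|U\hat g_t\|^2}{\eta+\ell}-\frac{\|e_t\|^2}{2a}\\&\ge\frac{\eta\ell}{\eta+\ell}\|\hat g_t\|^2-\frac{\|e_t\|^2}{2a}.\end{aligned}$$
The last step uses $(\eta I-U)(U-\ell I)\succeq0$. Averaging over $t=1,\dots,m$ and applying (4) and Lemma 1(ii), we obtain
$$\mathbb E_k[r_{k+1}^2]\le\frac{\eta+\ell}{\eta\ell}\Big(\frac\theta{2a}+\frac2{m\nu}\Big)r_k^2.$$
Now $2a\ge4(1-L\eta)/(\eta+\ell)$ and $\eta+\ell\le2\eta$ yield the factor $\rho_k$. Its upper bound follows from $(1+\chi)^2/\chi\le\chi+3$. ∎

For example, $b=1$, $U_k=I/(4L)$ and $m=\lceil64\kappa\rceil$ with $\kappa=L/\nu$ give $\rho_k<1/2$. Proximal SARAH therefore reaches an expected gap $\varepsilon$ with $O\big((n+\kappa)\log(r_0^2/(\nu\varepsilon))\big)$ component gradients under QGC.

For general metrics, Theorem 2 gives linear convergence whenever $\sup_k\gamma_k<8$, the numbers $L\eta_k$ are uniformly small and the numbers $m\nu\ell_k$ are uniformly large. Our main result is the converse.

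**Theorem 3.** Fix $b\ge1$, $\gamma>8$, $\Lambda\in(1,\gamma/8)$ and $\beta\in(0,1)$. There exist $n\ge b$ and $\nu>0$ such that, for every sufficiently small $\eta$, one can find

- a problem (1) in dimension $O(\log(1/\eta))$ that satisfies (2), with $R=0$, $L_i=1$ and $q_i=1/n$;
- a starting point $\tilde w^0$; and
- a periodic sequence of diagonal matrices $U_k$ with $\eta_k=\eta$ and $\gamma_k=\gamma$,

for which the following holds. For all $m\ge\eta^{-3}$ and all $k\ge0$,
$$\Pr\big[P(\tilde w^j)-P_*\ge\Lambda^j/8\ \text{ for }j=0,\dots,k\big]\ge(1-\beta)^k.$$
In particular, $\mathbb E[P(\tilde w^k)-P_*]\ge((1-\beta)\Lambda)^k/8$.

*Proof.* See Section IV. ∎

The growth factor $(1-\beta)\Lambda$ can be arbitrarily close to $\gamma/8$, which is the limit of $\rho_k$ as $\eta\to0$. The matrices satisfy all the stepsize and loop-length conditions of [1, Theorem 4]. Those conditions therefore do not imply convergence at any rate.

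The divergence is caused by switching. If any one of these matrices $U$ is kept fixed, the substitution $w=U^{1/2}z$ gives the identity metric, smoothness constant $L\eta$ and growth constant $\nu\ell$. In these variables Theorem 2 gives the factor $\theta/(1-L\eta)+4/(m\nu\ell)$, which tends to $0$ with $\eta$.

### C. Convex functions

For short loops, or without QGC, we compare each matrix with its predecessor.

**Theorem 4.** Suppose that $L\eta_k\le1$ and $\ell_k\ge\underline\ell>0$ for all $k$, and that
$$36L\eta_k^2\le b\,\ell_{k-1}\qquad(k\ge1).\tag{6}$$
Put $\bar m=(m+1)/2$, $\ell_{-1}=\max\{\underline\ell,36L\eta_0^2/b\}$ and $V_k=P(\tilde w^k)-P_*+\bar m\ell_{k-1}r_k^2/16$. Then, for all $m,K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E r_k^2\le\frac{64V_0}{m\underline\ell K}.$$
If (2) also holds, then
$$\mathbb EV_k\le\Big(1-\frac1{2+128/(m\nu\underline\ell)}\Big)^kV_0.$$

*Proof.* Let $W_k=\bar m\ell_{k-1}r_k^2$ and
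$$A_k=\mathbb E_k\sum_{t=1}^{t_k}\|g_t\|_U^2=\sum_{t=1}^m\frac{m-t+1}m\,\mathbb E_k\|g_t\|_U^2.$$
Both factors in the last sum are nonincreasing in $t$, by Lemma 1(i). Chebyshev's sum inequality gives $A_k\ge\bar m\,\mathbb E_k\|g_{t_k}\|_U^2$.

Since $\theta_k\le L\eta_k/b$, condition (6) and the definition of $\ell_{-1}$ give $\bar m\eta_k\theta_kr_k^2\le W_k/36$. Lemma 1(ii)–(iv) then yields
$$\mathbb E_kP(\tilde w^{k+1})\le P(\tilde w^k)-\frac{A_k}4+\frac{W_k}{36},\qquad\mathbb E_kW_{k+1}\le2A_k+\frac{W_k}{18}.$$
Hence $\mathbb E_kV_{k+1}\le V_k-W_k/32$, and summing proves the first claim. Under (2), inequality (4) gives $V_k\le\big(\frac1{16}+\frac4{m\nu\underline\ell}\big)W_k$, which proves the second. ∎

By Theorem 3, the constant $36$ in (6) cannot be replaced by any number below $1/8$.

**Corollary 1.** Let $F$ be $\mu$-strongly convex and put $\kappa=L/\mu$. Suppose that $m\ge2\kappa$, $mb\ge144\kappa^2$, and $U_0=\eta_0I$ with $\eta_0\in[1/(mL),2/(m\mu)]$. Then VM-mSRGBB satisfies
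$$\mathbb E[P(\tilde w^k)-P_*]\le\Big(1-\frac1{2+128\kappa}\Big)^kV_0.$$

*Proof.* By cocoercivity and strong convexity, the interval (3) lies in $[1/(mL),2/(m\mu)]$. Apply Theorem 4 with $\underline\ell=1/(mL)$ and $\nu=\mu$. ∎

## IV. A divergent example

The example is a feasibility problem whose variables form a cycle of blocks. In each loop, one block has stepsize $\eta$ and the others have stepsize $\ell$.

The mechanism is as follows. A unit gradient in the fast block quickly decays, and leaves an error of norm about $\sqrt{\eta/(2b)}$. This error points almost along the solution set, so the iterate keeps drifting, as the iterates of a nonexpansive map without fixed points may do [14]. The drift violates the constraints of the next block, which is slow to respond. A gradient of norm about $\frac12\sqrt\chi\sqrt{\eta/(2b)}=\sqrt{\gamma/8}$ builds up there. The next loop makes that block the fast one.

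### A. Construction

Let $J\ge\max\{2,b\}$ be an integer, to be fixed later. Put $\delta=J^{-1/4}$ and $u=\mathbf 1/\sqrt J\in\mathbb R^J$. With $\mathbf e_i$ the coordinate vectors, define the unit vectors
$$a_i=\delta u+\sqrt{\frac{(1-\delta^2)J}{J-1}}\Big(\mathbf e_i-\frac{\mathbf 1}J\Big),\qquad i=1,\dots,J.$$
They satisfy $a_i^Tu=\delta$, $\frac1J\sum_ia_i=\delta u$ and
$$H:=\frac1{2J}\sum_ia_ia_i^T=\frac{\delta^2}2uu^T+\frac{1-\delta^2}{2(J-1)}(I-uu^T).\tag{7}$$
In particular, they form a basis of $\mathbb R^J$.

Put
$$\ell=\frac{\eta^2}{\gamma b},\qquad\epsilon=\sqrt{\frac\ell\eta}=\sqrt{\frac\eta{\gamma b}},\qquad\Gamma=\Lambda^{1/4},$$
where $\eta$ is small enough that $\epsilon\le1/2$. Let $p\ge4$ be the least even integer with $\Gamma^{p-2}\ge1/\eta$.

A point $w\in\mathbb R^{pJ}$ has blocks $w[j]\in\mathbb R^J$, indexed by $j\in\mathbb Z_p$. Let $\iota_jx$ be the point with $x$ in block $j$ and zeros elsewhere. For $S\subseteq\mathbb Z_p$, put $w_S=\sum_{j\in S}\iota_jw[j]$. Define
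$$\psi_{ji}(w)=a_i^Tw[j]+\delta\epsilon\|w[j-1]\|,\qquad\phi_{ji}(w)=\tfrac12\operatorname{dist}^2(w,\{\psi_{ji}\le0\}).$$
The $n=2J$ components are
$$f_{\pi i}=\sum_{j\equiv\pi\ (\mathrm{mod}\ 2)}\phi_{ji},\qquad\pi\in\{0,1\},\quad 1\le i\le J.$$
The summands of each component depend on disjoint pairs of blocks, so each component is convex and $1$-smooth. We have $P_*=0$, and $\mathcal W_*$ is the closed convex cone on which all $\psi_{ji}\le0$. Write $F_S=\frac1{2J}\sum_{j\in S}\sum_i\phi_{ji}$, so that $F=F_{\mathbb Z_p}$.

Finally, let $U_k$ equal $\eta I$ on block $k\bmod p$ and $\ell I$ on the other blocks.

**Lemma 2.** Put $c=\delta\epsilon$, and let $\Pi_\varrho$ be the projection onto the ball of radius $\varrho$ about the origin. Define
$$\tilde\lambda_{ji}=a_i^Tw[j]+\frac c{1+c^2}\big(\|w[j-1]\|-c\,a_i^Tw[j]\big)_+,\quad\lambda_{ji}=(\tilde\lambda_{ji})_+,\quad N[j]=\frac1{2J}\sum_i\lambda_{ji}a_i.$$
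Then:

(i) $\nabla\phi_{ji}(w)=\iota_j(\lambda_{ji}a_i)+\iota_{j-1}\Pi_{c\lambda_{ji}}(w[j-1])$, and $\nabla F(w)$ lies in the polar cone $\mathcal W_*^\circ$.

(ii) $\|\nabla F-N\|\le2\epsilon\|\nabla F\|$, and $\|\nabla F_S-(\nabla F)_S\|\le4\epsilon\|\nabla F\|$ for every $S$.

(iii) Condition (2) holds with $\nu=\delta^2/(16J)$.

*Proof.* See Appendix B. ∎

### B. Proof of Theorem 3

Let $\sigma=\eta^{1/5}$. For $M>0$, let $\mathcal S_k(M)$ be the set of points $w$ such that
$$\|\nabla F(w)-M\iota_ku\|\le\eta^{1/12}M,\tag{8}$$
$$\|w[k]\|\le\frac{\sigma m\ell M}\epsilon,\qquad\|w[k+l]\|\le\Gamma^{l-1}\sigma m\ell M\quad(1\le l\le p-1).\tag{9}$$
Condition (8) places the gradient in the fast block. Condition (9) makes earlier displacements negligible by the time a block is used again.

**Lemma 3.** There is a $J$, depending only on $b,\gamma,\Lambda,\beta$, such that the following holds for all sufficiently small $\eta$ and all $m\ge\eta^{-3}$. If $\tilde w^k\in\mathcal S_k(M)$, then with conditional probability at least $1-\beta$ we have $\tilde w^{k+1}\in\mathcal S_{k+1}(M')$ for some $M'\ge\sqrt\Lambda\,M$.

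*Proof.* See Appendix C. ∎

Take $\tilde w^0=2\delta^{-2}\iota_0u$. At this point $\lambda_{0i}=2/\delta$, $\lambda_{1i}=O(\epsilon)$, and the other multipliers vanish. Thus $\nabla F(\tilde w^0)=\iota_0u+O(\epsilon)$, and $\tilde w^0\in\mathcal S_0(1)$ for small $\eta$.

By Lemma 3, with probability at least $(1-\beta)^k$, every $\tilde w^j$ with $j\le k$ lies in some $\mathcal S_j(M_j)$ with $M_j^2\ge\Lambda^j$. When $\eta^{1/12}\le1/2$, smoothness and (8) then give
$$F(\tilde w^j)\ge\tfrac12\|\nabla F(\tilde w^j)\|^2\ge\Lambda^j/8.$$
The dimension is $pJ=O(\log(1/\eta))$, while $n$ and $\nu$ do not depend on $\eta$. ∎

## V. Conclusion

When a recursive gradient method changes its metric between outer loops, quadratic growth cannot replace strong convexity. With long loops, strong convexity permits arbitrary switching. Under quadratic growth, the threshold is $L\eta^2/(b\ell)=8$ in the limit of small steps.

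The lower bound concerns divergence in expectation, and we do not claim almost sure divergence. Its metrics are prescribed rather than generated by the BB rule. Whether that rule needs the condition $mb=\Omega(\kappa^2)$ of Corollary 1 remains open.

## Appendix A: Proof of Lemma 1

Optimality of the proximal step gives $\xi_{t+1}:=g_t-v_t\in\partial R(w_{t+1})$. Choose $\xi_1\in\partial R(w_1)$ with $\|v_1+\xi_1\|=r(w_1)$. Monotonicity of $\partial R$ gives $(\xi_{t+1}-\xi_t)^TUg_t\le0$, that is, $\|g_t\|_U^2\le(v_t+\xi_t)^TUg_t$. Hence $\|g_t\|_U\le\|v_t+\xi_t\|_U$, and in particular $\|g_1\|_U\le\sqrt\eta\,r(w_1)$.

The vector $h_t=v_{t+1}-v_t$ is a gradient difference of a convex $L$-smooth function, so $\|h_t\|^2\le Lh_t^Ts_t$ [13, Theorem 2.1.5]. Since $v_{t+1}+\xi_{t+1}=g_t+h_t$,
$$\|g_{t+1}\|_U^2\le\|g_t+h_t\|_U^2\le\|g_t\|_U^2-(2-L\eta)h_t^Ts_t.\tag{10}$$
This proves (i).

Independence within the mini-batch and cocoercivity of each sample give
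$$\mathbb E[\|e_{t+1}-e_t\|^2\mid\mathcal F_t]\le\frac Lb\,y_t^Ts_t=\frac Lb\,\mathbb E[h_t^Ts_t\mid\mathcal F_t].$$
Martingale increments are orthogonal, so summing and using (10) proves (ii).

For (iii), note that $\hat g_t=\nabla F(w_{t+1})+\xi_{t+1}$. The second inequality of (10) also holds with $y_t$ in place of $h_t$, so $\|g_t+y_t\|_U\le\|g_t\|_U$.

For (iv), smoothness of $F$ and convexity of $R$ give
$$P(w_{t+1})-P(w_t)\le(g_t-e_t)^Ts_t+\frac L2\|s_t\|^2.$$
Now use $g_t^Ts_t=-\|g_t\|_U^2$, $\|s_t\|^2\le\eta\|g_t\|_U^2$ and Young's inequality. ∎

## Appendix B: Proof of Lemma 2

(i) By Moreau's decomposition, $\nabla\phi_{ji}(w)$ is the projection of $w$ onto
$$\{\psi_{ji}\le0\}^\circ=\{\iota_j(\lambda a_i)+\iota_{j-1}z:\ \|z\|\le c\lambda\}\subseteq\mathcal W_*^\circ.$$
Put $\alpha=a_i^Tw[j]$. If $\|w[j-1]\|<c\alpha$, the projection has $\lambda=\alpha$ and $z=w[j-1]$. Otherwise it has $\lambda=(\alpha+c\|w[j-1]\|)_+/(1+c^2)$, and $z$ has length $c\lambda\le\|w[j-1]\|$ and the direction of $w[j-1]$. Both cases agree with the stated formula.

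(ii) The part of $\nabla F_{\{j\}}$ in block $j-1$ has norm at most $\frac c{2J}\sum_i\lambda_{ji}=\epsilon u^TN[j]\le\epsilon\|N[j]\|$. Thus $\|\nabla F_S-N_S\|\le\epsilon\|N\|$ for every $S$. Taking $S=\mathbb Z_p$ gives $\|N\|\le2\|\nabla F\|$, and both claims follow.

(iii) Put $\zeta_j=\delta^{-1}\max_i(\psi_{ji}(w))_+$ and $\tau_j=\sum_{l\ge0}\epsilon^l\zeta_{j-l}$. Then $\tau_j-\epsilon\tau_{j-1}=\zeta_j$ and $\|\tau\|\le2\|\zeta\|$. The point $w'=w-\sum_j\tau_j\iota_ju$ satisfies $\psi_{ji}(w')\le\psi_{ji}(w)-\delta\zeta_j\le0$, so it lies in $\mathcal W_*$.

Each $\psi_{ji}$ is $\sqrt2$-Lipschitz, so $(\psi_{ji})_+^2\le4\phi_{ji}$. Therefore
$$\operatorname{dist}^2(w,\mathcal W_*)\le4\|\zeta\|^2\le32J\delta^{-2}F(w).\qquad∎$$

## Appendix C: Proof of Lemma 3

*Step 0: choice of $J$.* Let $\mathcal D=\{x\in\mathbb R^J:a_i^Tx\le0\text{ for all }i\}$, with projection $\Pi_{\mathcal D}$. Let $Z$ be a centered Gaussian vector with covariance $\Sigma=H-\frac{\delta^2}4uu^T$.

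By (7), as $J\to\infty$ we have $\|Z\|^2\to1/2$ in probability and $\operatorname{Var}(a_i^TZ)=O(1/J)$. The point $Z-\delta^{-1}(\max_i|a_i^TZ|)u$ lies in $\mathcal D$, so $\operatorname{dist}(Z,\mathcal D)=O_P(J^{-1/4}\sqrt{\log J})$. Hence $\|\Pi_{\mathcal D}Z\|^2\to1/2$ in probability. Since $\Lambda<\gamma/8$, we can fix $J$ so that
$$\Pr\Big[\frac\gamma4\|\Pi_{\mathcal D}Z\|^2>\Lambda\Big]>1-\beta.\tag{11}$$

The iteration is positively homogeneous and commutes with cyclic shifts of the blocks. We may therefore take $k=0$ and $M=1$.

Consider an arbitrary sequence of triples $(\eta,m,w_1)$ with $\eta\to0$, $m\ge\eta^{-3}$ and $w_1\in\mathcal S_0(1)$. It suffices to show that, along every such sequence, the success probability has lower limit greater than $1-\beta$. Implied constants may depend on $b,\gamma,J$, but not on $p$ or $m$.

*Step 1: preliminary bounds.* Here $g_t=v_t$ and $r(w_1)\le2$, so $F(w_1)=O(1)$ by (4). Lemma 1(i) and (ii) give
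$$\|v_t[0]\|\le2,\qquad\|s_t\|\le2\eta,\qquad\|s_t[j]\|\le2\eta\epsilon\ \ (j\ne0),\qquad\mathbb E\|e_t\|^2=O(\eta).\tag{12}$$
By Lemma 1(iv),
$$\mathbb EF(w_{t+1})+\frac14\sum_{t'\le t}\mathbb E\|v_{t'}\|_U^2=O(1+t\eta^2).$$
Put $T=\lceil\eta^{-2}\rceil$. Since $\|v_t\|_U$ is nonincreasing,
$$\mathbb EF(w_T)=O(1),\qquad\mathbb E\|v_T\|_U^2=O(\eta^2),\qquad\frac1m\sum_{t=1}^m\mathbb E\|v_t\|_U^2=O(\ell).\tag{13}$$

*Step 2: the error is asymptotically Gaussian.* We prove that
$$\sqrt{b/\eta}\;e_T[0]\to Z\quad\text{in distribution}.\tag{14}$$
Fix $\tau>0$; constants in this step may also depend on $\tau$. Put
$$T_1=\lfloor\tau/\eta\rfloor,\qquad\omega=\exp(-\delta^2\tau/2),\qquad z_t=v_t[0],\qquad\bar z_t=(1-\eta\delta^2/2)^{t-1}u.$$
Let $\mathcal T$ be the first $t\le T_1$ with $\|z_t-\bar z_t\|>\omega/(2+2\tau)$, or $T_1$ if there is none.

By (8) and Lemma 2(ii), $N=\iota_0u+o(1)$ at $w_1$. Since the $a_i$ form a basis, $\lambda_{0i}(w_1)=2/\delta+o(1)$ and $\lambda_{1i}(w_1)=o(1)$. By (12), each step changes $\tilde\lambda_{0i}$ by $-\eta a_i^Tz_t+O(\eta\epsilon^2)$. Summing the geometric series gives, for $t\le\mathcal T$,
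$$\tilde\lambda_{0i}(w_t)\ge\frac2\delta\|\bar z_t\|-\frac\omega2-o(1)>0.$$
So, for $t<\mathcal T$, block $0$ of $\nabla f_{0i}$ changes by $-\eta a_ia_i^Tz_t+O(\eta\epsilon^2)$.

Block $0$ of $\nabla f_{1i}$ equals $\Pi_{c\lambda_{1i}}(w[0])$. Up to time $T_1$, the radius is $O(\epsilon)$ and changes by $O(\eta\epsilon)$ per step. The increment of this block is therefore always $O(\eta)$, and it is $O(\eta\sqrt\epsilon)$ when $\|w_t[0]\|\ge\sqrt\epsilon$. For $t<\mathcal T$ and small $\eta$ we have $u^Tz_t\ge\omega/3$, so $u^Tw_t[0]$ decreases by at least $\eta\omega/3$ per step. Thus $\|w_t[0]\|<\sqrt\epsilon$ at only $O(\sqrt\epsilon/\eta)$ of these steps.

It follows that, for $t<\mathcal T$ and on every sample path,
$$z_{t+1}=z_t-\eta H_tz_t+\Xi_t,\qquad\|\Xi_t\|=O(\eta),\qquad\sum_{t<\mathcal T}\|\Xi_t\|=O(\sqrt\epsilon).\tag{15}$$
Here the matrices $H_t=\frac1b\sum_{(0,i)\in I_t}a_ia_i^T$ are independent and identically distributed with mean $H$.

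We have $\bar z_{t+1}=(I-\eta H)\bar z_t$ and $z_1-\bar z_1=o(1)$. By Doob's inequality, the partial sums of $\eta(H_t-H)z_t$ are $O_P(\sqrt\eta)$ uniformly up to time $T_1$. The discrete Gronwall inequality applied to (15) gives $\max_{t\le\mathcal T}\|z_t-\bar z_t\|=o_P(1)$. In particular, $\Pr[\mathcal T=T_1]\to1$.

The increments of $e_t[0]$ are the conditionally centered increments of $z_t$. By orthogonality and bounded convergence,
$$\mathbb E\Big\|e_{\mathcal T}[0]+\eta\sum_{t<\mathcal T}(H_t-H)\bar z_t\Big\|^2=O\Big(\mathbb E\sum_{t<\mathcal T}\big(\eta^2\|z_t-\bar z_t\|^2+\|\Xi_t\|^2\big)\Big)=o(\eta).$$
The vectors $\eta(H_t-H)\bar z_t$ are independent, centered and $O(\eta)$. Moreover,
$$\operatorname{Cov}(H_tu)=\frac{\delta^2}b\Sigma,\qquad\eta\sum_{t<T_1}\|\bar z_t\|^2\to\frac{1-\omega^2}{\delta^2}.$$
Lindeberg's central limit theorem gives $\sqrt{b/\eta}\,e_{T_1}[0]\to\sqrt{1-\omega^2}\,Z$ in distribution.

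Finally, $\|v_{T_1}\|\le\|v_1\|+\sum_{t<T_1}\|s_t\|=O(1)$. Lemma 1(ii) yields
$$\frac b\eta\mathbb E\|e_T-e_{T_1}\|^2\le\mathbb E\|z_{T_1}\|^2+O(\epsilon^2)=\omega^2+o(1).$$
Letting $\tau\to\infty$ proves (14).

*Step 3: the gradient moves to block 1.* Write $-e_T[0]=x+x^\circ$ with $x\in\mathcal D$, $x^\circ\in\mathcal D^\circ$ and $x^Tx^\circ=0$. Define
$$M'=\frac{\|x\|}{2\epsilon},\qquad\bar g=M'\iota_1u+\iota_0\Big(\frac x2+x^\circ\Big),\qquad\bar s=\frac\eta2\Big(\iota_0x-\|x\|\sum_{l\ge1}\epsilon^l\iota_lu\Big).$$
By (14), $M'\to\frac{\sqrt\gamma}2\|\Pi_{\mathcal D}Z\|$ in distribution. So (11) gives
$$\liminf\Pr[M'>\sqrt\Lambda]>1-\beta.\tag{16}$$

We claim that $\bar g\in\mathcal W_*^\circ$ and $\bar s\in\mathcal W_*$. If $w\in\mathcal W_*$, then $w[0]\in\mathcal D$, and averaging $\psi_{1i}(w)\le0$ over $i$ gives $u^Tw[1]\le-\epsilon\|w[0]\|$. Hence $\bar g^Tw\le0$. Next, sublinearity of $\psi_{ji}$ gives, with congruences modulo $p$,
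$$\psi_{ji}(\bar s)\le\frac{\eta\delta\|x\|}2\Big(\epsilon1_{j\equiv1}+\sum_{l\ge1}\big(\epsilon^{l+1}1_{j\equiv l+1}-\epsilon^l1_{j\equiv l}\big)\Big)=0.$$
This proves the claim.

Let $\bar s'=\frac\eta2(\iota_0x-\epsilon\|x\|\iota_1u)$. Direct computation shows that
$$\|\bar s-\bar s'\|\le\ell\|x\|,\qquad\bar g^T\bar s'=0,\qquad\bar g+U^{-1}\bar s'=-\iota_0e_T[0].$$
Put $\zeta_t=\bar g+e_t+U^{-1}\bar s$. Then $\|\zeta_t\|_U\le\sqrt\eta\,\|e_t-e_T\|+2\sqrt\ell\,\|e_T\|$, and also $\|\bar g\|=O(\|e_T\|/\epsilon)$. By (12), (13) and Lemma 1(ii), uniformly in $t\ge T$,
$$\mathbb E\|\zeta_t\|_U^2=O(\ell\eta),\qquad\mathbb E|\bar g^T\bar s|=O(\ell\sqrt\eta),\qquad\mathbb E\|\bar g\|^2=O(1).\tag{17}$$

Let $\Phi(w)=F(w)-\bar g^Tw$ and $G_t=\nabla F(w_t)-\bar g$. Then $s_t=\bar s-UG_t-U\zeta_t$, and $\nabla F(w_t)^T\bar s\le0$ by Lemma 2(i). For $t\ge T$, smoothness, Young's inequality and Lemma 1(i) give
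$$\Phi(w_{t+1})-\Phi(w_t)\le-\frac\ell2\|G_t\|^2+\frac12\|\zeta_t\|_U^2+|\bar g^T\bar s|+\frac\eta2\|v_T\|_U^2.\tag{18}$$

We now bound the total decrease of $\Phi$. Since $\bar g\in\mathcal W_*^\circ$, we have $\bar g^Tw\le\|\bar g\|\operatorname{dist}(w,\mathcal W_*)$. So (2) gives $\Phi\ge-\|\bar g\|^2/(2\nu)$. On the other hand,
$$\Phi(w_T)\le F(w_T)+\frac{\|e_T\|}\epsilon\big(\|w_T[1]\|+\epsilon\|w_T[0]\|\big).$$
By (9) and (12), the last bracket is at most $2\sigma m\ell+4\eta\epsilon T$. This is $O(\sigma m\ell)$, because $\sigma m\ell\ge\eta^{-4/5}/(\gamma b)$. Thus $\mathbb E[\Phi(w_T)-\inf\Phi]=O(\sigma m\ell)$. Summing (18) and using (13) and (17), we obtain
$$\frac1m\sum_{t=T}^{m+1}\mathbb E\|G_t\|^2=O(\sigma).$$
The index $t_0$ is uniform and $T/m\to0$. Also $\bar g=M'\iota_1u+O_P(\sqrt\eta)$. Therefore
$$\nabla F(\tilde w^1)=M'\iota_1u+O_P(\eta^{1/10}).\tag{19}$$

*Step 4: the other blocks barely move.* Let $S=\mathbb Z_p\setminus\{0,1\}$. The function $F_S$ is $1$-smooth, satisfies $0\le F_S\le F$, and does not depend on block $0$. By Lemma 2(ii), $\|\nabla F_S(w_t)-(v_t)_S\|\le4\epsilon\|v_t\|+3\|e_t\|$. Hence
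$$F_S(w_{t+1})-F_S(w_t)\le-\ell\|(v_t)_S\|^2+\ell\|v_t\|\big(4\epsilon\|v_t\|+3\|e_t\|\big)+\frac\eta2\|v_t\|_U^2.$$
By (13), the average of $\mathbb E\|v_t\|^2$ over $t\le m$ is $O(1)$. Summing and applying the Cauchy-Schwarz inequality gives
$$\frac1m\sum_{t\le m}\mathbb E\|(v_t)_S\|^2=O(\sqrt\eta).$$
Together with (13), this bounds the displacement $\Delta=\tilde w^1-w_1$:
$$\|\Delta_S\|=O_P(\eta^{1/4}m\ell),\qquad\|\Delta[1]\|=O_P(m\ell),\qquad\|\Delta[0]\|=O_P(m\ell/\epsilon).\tag{20}$$

*Step 5: conclusion.* Suppose that $M'>\sqrt\Lambda=\Gamma^2$. We check that $\tilde w^1\in\mathcal S_1(M')$ outside an event of probability $o(1)$.

- Condition (8) follows from (19), since $\eta^{1/10}=o(\eta^{1/12})$.
- For $2\le j\le p-1$, (9) and (20) give $\|\tilde w^1[j]\|\le(\Gamma^{j-1}+o_P(1))\sigma m\ell$, uniformly in $j$. The permitted bound is at least $\Gamma^j\sigma m\ell$.
- Block $1$ has norm $O_P(m\ell)$. The permitted bound is at least $\sigma m\ell/\epsilon$, and $\sigma/\epsilon\to\infty$.
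- Block $0$ has norm $O_P(m\ell/\epsilon)$. The permitted bound is at least $\Gamma^{p-2}\sigma m\ell\ge\sigma m\ell/\eta$, and $\sigma\epsilon/\eta\to\infty$.

With (16), this proves the lemma. ∎
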